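# How Hard Can Negatives Be? Exact Optima of Hard Negative Sampling for Balanced Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

How hard can negative samples be made before they stop pushing classes apart? Robinson et al. (2021) show that infinitely hard *true* negatives produce a maximum-margin clustering. We show that this does not extend to the label-free objective they propose. We assume $n$ equally likely classes, exact positives, and unrestricted embeddings of dimension at least $n$.

For infinitely many negatives and no debiasing term, we find all global minimizers at every hardness $\beta>0$. They are regular simplices. Their margin is maximal up to an explicit threshold and has order $(\log n)/\beta$ for large $\beta$, so the representation contracts to a point as $\beta\to\infty$. Debiasing with one positive leaves the minimizers unchanged for large $\beta$. With $N$ negatives and no debiasing, the maximum margin returns only at a hardness exponential in $N$, whose exponent we determine. For debiasing with infinitely many positives, at low temperature and with atomless classes, we construct near-optimal embeddings of dimension $O(\beta)$ on which every linear classifier is near chance.

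## 1 Introduction

The method of Robinson et al. (2021) weights each candidate negative by $e^{\beta\cdot\text{similarity}}$. Its theory concerns an ideal sampler that knows which candidates share the anchor's class. As $\beta\to\infty$, that sampler finds the worst-case negative (their Proposition 3). The worst-case loss is minimized by a maximum-margin clustering (their Theorem 4), and small excess loss gives small classification error (their Theorem 5).

Training uses a different objective. It reweights unlabeled data and subtracts a correction for false negatives. The natural way to strengthen the theory would be to prove the same conclusions for this objective. Since augmentations only approximate the true positive distribution, one might expect that exact positives and enough data would suffice.

They do not suffice. Once the classes are well separated, the hardest candidates are the anchor's own classmates. They take almost all of the weight, and the loss becomes nearly that of a constant embedding. To lower the loss, the embedding must bring the other classes back within reach of the weights. We compute exactly how close it brings them.

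**Contributions.** For balanced classes, exact positives and dimension at least $n$:

1. We find all minimizers of the infinite-batch objective without debiasing, for every hardness, temperature and positive false-negative rate (Theorem 2). We extend this to single-positive debiasing under explicit conditions that hold for all large $\beta$ (Theorem 3).
2. For the loss without a debiasing term, we determine the largest false-negative rate that the maximum-margin geometry tolerates (Corollary 4). We also find the exponential scale of $\beta$ at which a finite batch restores this geometry (Theorem 5).
3. For the fully debiased population objective, at low temperature and with atomless classes, we construct near-minimizers that no linear classifier can use (Theorem 6).

### 1.1 Related Work

**Optimal contrastive representations.** Without hardness weighting, the maximum-margin simplex is optimal for balanced classes (Graf et al., 2021; Awasthi et al., 2022). Nguyen et al. (2026) treat imbalanced classes, also without weighting. The closest work is Jiang et al. (2023). They prove that this simplex remains optimal for hard *supervised* negatives. For hard unsupervised negatives, they prove that the loss dominates the unweighted loss, and they note that the optimal geometry depends on the hardness. Theorem 2 determines that geometry for exponential weights and infinitely many negatives.

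**Failures of hard and debiased negatives.** Schroff et al. (2015) and Xuan et al. (2020) describe collapse under hardest-negative mining as an optimization failure in supervised training. Here the contraction happens at the global optimum. The debiasing term comes from Chuang et al. (2020), and Liu et al. (2023) propose different weights. Kiryo et al. (2017) show that flexible models can exploit the subtracted term of a positive-unlabeled risk on a finite sample. Theorem 6 is a population-level effect of a similar kind. Our proofs begin by turning a ratio into a linear constraint, a standard device in fractional programming (Dinkelbach, 1967).

## 2 Contrastive Learning Setup

We use the model of Robinson et al. The label map $h$ takes $n\ge2$ equally likely values under the data distribution $p$. For an anchor $x$, let $p^+$ and $p^-$ be $p$ conditioned on the same label and on a different label. Throughout, $x\sim p$, $x^+\sim p^+$ and $x^-\sim p^-$.

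An embedding is any measurable map $f$ into the sphere of radius $\sqrt s$ in $\mathbb R^d$. Here $s=1/t^2$ for the temperature $t$, and $d\ge n$. Write $S(x,y)=f(x)^\top f(y)\in[-s,s]$.

Let $\mu_c$ be the mean embedding of class $c$, and let $\bar\mu$ be the average of these means. The *margin* of $f$ is

$$\Gamma(f)=\mathbb E\,[S(x,x^+)-S(x,x^-)]=\frac1{n-1}\sum_c\|\mu_c-\bar\mu\|^2\;\le\;D:=\frac{ns}{n-1}.$$

A *$\delta$-simplex* is an embedding with $f(x)=v_{h(x)}$ almost surely and $v_c^\top v_{c'}=s-\delta$ for $c\ne c'$. Its margin is $\delta$, and its classes lie $\sqrt{2\delta}$ apart. Its Gram matrix has eigenvalues $\delta$ and $ns-(n-1)\delta$, so it exists for all $0<\delta\le D$. For $d\ge n$, the maximum-margin clusterings of Robinson et al. are the $D$-simplices.

## 3 Hard Negative Sampling without Labels

### 3.1 The Objectives

Let $q_\beta$, $q_\beta^+$ and $q_\beta^-$ be $p$, $p^+$ and $p^-$ reweighted by $e^{\beta S(x,\cdot)}$, with normalizers $Z_\beta$, $Z_\beta^+$ and $Z_\beta^-$. Reweighting changes the class prior:

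$$q_\beta=\tau_\beta\,q_\beta^++(1-\tau_\beta)\,q_\beta^-,\qquad \tau_\beta=\frac{Z_\beta^+}{nZ_\beta}.$$

Equation (2) of Robinson et al. has the constant $1/n$ in place of $\tau_\beta$. This is correct at $\beta=0$ but not in general. At the $D$-simplex, $\tau_\beta=1/(1+(n-1)e^{-\beta D})$, which tends to $1$. The ideal and label-free objectives are therefore different functions of $f$.

To cover partial removal of false negatives, we draw candidates from $p_\pi=\pi p^++(1-\pi)p^-$, where $0<\pi<1$. Unlabeled data corresponds to $\pi=1/n$. Put

$$m(x)=\frac{\mathbb E_{y\sim p_\pi}e^{(\beta+1)S(x,y)}}{\mathbb E_{y\sim p_\pi}e^{\beta S(x,y)}},\qquad m^+(x)=\mathbb E_{y\sim q_\beta^+}e^{S(x,y)}.$$

For a weight $Q>0$ and a debiasing parameter $\kappa\in[0,1)$, which they call $\tau^+$, consider

$$\mathbb E\log\left(1+Q\,e^{-S(x,x^+)}\max\left\{\frac{m(x)-\kappa A}{1-\kappa},\;e^{-s}\right\}\right).\tag{1}$$

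The floor $e^{-s}$ is the least possible value of $e^S$, as in Chuang et al. There are three versions.

- $\mathcal H_\kappa^\infty$ takes $A=m^+(x)$. This is their objective (4), with the floor.
- $\mathcal H_\kappa$ takes $A=e^{S(x,x^+)}$. This is their estimate of $m^+$ from one positive, the choice made in their experiments.
- $\mathcal H_0$ has no debiasing term, as in their sentence and MoCo experiments.

The weights follow the formulas in their Section 3.1. They depend on $f$ and are part of the function being minimized.

### 3.2 A Budget Shared by Positives and Negatives

Define

$$\psi(w)=1+\beta e^{(\beta+1)w}-(\beta+1)e^{\beta w},\qquad a=\log(1+1/\beta).$$

Since $\psi'(w)=\beta(\beta+1)e^{\beta w}(e^w-1)$, the function $\psi$ decreases to $\psi(0)=0$ and then increases to infinity. Let $\chi$ be its inverse on $[0,\infty)$.

**Lemma 1.** *Let $S$ be a bounded random variable and let $m>0$. Then $\mathbb E\,\psi(S-\log m+a)=1$ if and only if $m=\mathbb Ee^{(\beta+1)S}/\mathbb Ee^{\beta S}$.*

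*Proof.* We have $\psi(S-\log m+a)-1=(\beta+1)e^{\beta a}m^{-\beta-1}e^{\beta S}(e^S-m)$. Take expectations. ∎

Positives and negatives thus share a budget of $1$. The loss rewards high positive scores, so the negatives should spend nothing. They spend nothing only at $w=0$, and moving them farther away costs budget. This suggests that the best gap is

$$\Delta:=\chi(1/\pi),\quad\text{the positive root of}\quad \beta e^{(\beta+1)\Delta}-(\beta+1)e^{\beta\Delta}=\frac{1-\pi}{\pi}.$$

Lemma 7 in the appendix gives

$$\frac{\log(1/\pi)}{e(\beta+1)}\le\Delta\le\frac{1+\log(1/\pi)}{\beta}.\tag{2}$$

## 4 Analysis of the Label-Free Objective

### 4.1 Optimal Embeddings Contract Beyond a Critical Hardness

**Theorem 2.** *Let $\beta,s,Q>0$, $0<\pi<1$ and $d\ge n$. The minimizers of $\mathcal H_0$ are exactly the $\min\{\Delta,D\}$-simplices. In particular, the maximum-margin simplex is optimal if and only if $\beta\le\beta_c$, where $\beta_c$ is the unique positive solution of*

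$$e^{\beta D}\big(\beta(e^D-1)-1\big)=\frac{1-\pi}{\pi}.$$

*Proof.* See Appendix A.2.

**Interpretation:** Increasing the hardness never increases the optimal margin. Beyond $\beta_c$ the margin is $\Delta$, which does not depend on the temperature and tends to zero. The classes remain linearly separable, but they all approach one point. For $s=2$ and unlabeled data, $\beta_c\approx0.49$ with 10 classes and $\beta_c\approx1.28$ with 100 classes.

With $s=2$, 100 classes and $\beta=6$, the optimal cosine between different classes is about $0.72$. Robinson et al. (Appendix C.2) report that both positive and negative similarities rise at $\beta=6$ on CIFAR100. This agrees qualitatively with the theorem, although their positives are augmentations.

The theorem also limits generalization bounds. For $\beta>\beta_c$, the minimum is $\log(1+Qe^{a-\Delta})$. A constant embedding has excess loss at most $\Delta$ and error $1-1/n$. On unlabeled data, any bound of the form "error $\le C\cdot$ excess loss" therefore needs $C=\Omega(\beta/\log n)$.

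### 4.2 Debiasing with One Positive Leaves the Optimum Unchanged

For $\kappa>0$, the loss need not be convex in the positive score. An embedding might then profit from a few unusually close positive pairs. For large $\beta$, the budget makes this too expensive.

**Theorem 3.** *Let $0<\kappa<1$, $d\ge n$ and $v=e^{\Delta-a}$. Suppose that*

$$\Delta\le D,\qquad e^{-\Delta}\ge\kappa+(1-\kappa)e^{-2s},\qquad \frac{1/\kappa-1}{(\kappa v)^{\beta}}>(e^\Delta-1)\big(1+\beta\log(1+Q)\big).\tag{3}$$

*Then the minimizers of $\mathcal H_\kappa$ are exactly the $\Delta$-simplices. For fixed $n,s,Q,\pi,\kappa$, the conditions (3) hold for all sufficiently large $\beta$.*

*Proof.* See Appendix A.3.

No fixed value of $\kappa$ prevents the contraction, including the true prior. The conditions also hold at ordinary parameter values. Take $n=10$, $\pi=\kappa=0.1$, $s=2$, $Q=510$ and $\beta=1$. Then $e^\Delta=1+\sqrt{10}$, and (3) reads $1.43\le2.22$, $0.24\ge0.12$ and $43.2>22.9$. The optimal cosine between classes is $0.29$, whereas the maximum-margin value is $-0.11$.

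## 5 A Closer Look at Possible Remedies

### 5.1 Does Correcting the Normalizer Restore the Margin?

One can debias before normalizing, by replacing $p$ with $(p-\hat\tau p^+)/(1-\hat\tau)$ in both the numerator and the denominator of $m$. If $\hat\tau=1/n$, this gives the ideal sampler. If $\hat\tau$ is smaller, it gives $p_\pi$ with $\pi=(1/n-\hat\tau)/(1-\hat\tau)$, and Theorem 2 applies.

**Corollary 4.** *For $0\le\hat\tau<1/n$ and $d\ge n$, the maximum-margin simplex minimizes the corrected objective if and only if*

$$\frac{1/n-\hat\tau}{1-\hat\tau}\le\frac1{\psi(D)}.$$

*As $\beta\to\infty$, the right side is $(1+o(1))\,e^{-\beta D}/\big(\beta(e^D-1)\big)$.*

The repair therefore tolerates only an exponentially small underestimate of the prior. The same limit applies to any filter that lets a fixed fraction of false negatives through independently of their scores.

### 5.2 Do Finite Batches Avoid the Contraction?

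Take $\pi=1/n$. Let $\widehat{\mathcal H}$ be $\mathcal H_0$ with $m$ replaced by

$$\hat m=\frac{\sum_{i=1}^N e^{(\beta+1)S(x,y_i)}}{\sum_{i=1}^N e^{\beta S(x,y_i)}},$$

where the $y_i\sim p$ are independent. A batch contains no false negative with probability $p_0=(1-1/n)^N$. Put $\lambda=1+e^D/Q$.

**Theorem 5.** *Let $d\ge n$ and $\widehat{\mathcal H}(f)\le\inf\widehat{\mathcal H}+\varepsilon$.*

*(a) If $N\ge8n$, then*

$$\Gamma(f)\le\Delta+\frac2\beta+700\,s\Big(\frac nN+(\beta+1)(sp_0+\lambda\varepsilon)\Big).$$

*(b) For every $N\ge1$,*

$$\Gamma(f)\ge D-\frac{\lambda}{p_0}\Big(\frac{1+\log N}{\beta}+\varepsilon\Big).$$

*Proof.* See Appendix A.4.

**Interpretation:** Fix $n$ and $s$, and take $Q\ge1$, $\beta=e^{cN}$ and $\varepsilon\le p_0/\beta$. As $N\to\infty$, the margin tends to $0$ if $0<c<\log\frac n{n-1}$, and to $D$ if $c>\log\frac n{n-1}$. The maximum margin returns only when the rare batches without false negatives dominate the achievable gain. The constant in (a) is not optimized, and that bound is not informative at batch sizes of a few hundred.

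### 5.3 Do More Positives Help?

With infinitely many positives, $m^+$ is reweighted too. An embedding can then inflate the subtracted term using a tiny cluster of near-duplicates. Take $\pi=1/n$ and put

$$\Lambda=\log\Big(1+\frac{Q}{1-\kappa+\kappa e^{2s}}\Big).$$

**Theorem 6.** *Fix $n,s,Q$ and $0<\kappa<1$.*

*(a) Every embedding satisfies $\mathcal H^\infty_\kappa(f)\ge\Lambda-\Delta$. Every embedding that is constant on each class satisfies $\mathcal H_\kappa^\infty(f)\ge\log(1+Q)-o(1)$ as $\beta\to\infty$, uniformly in $f$ and $d$.*

*(b) Suppose that the class distributions are atomless and $e^s>(1-\kappa)/\kappa$. For every $\varepsilon>0$ there are $C$ and $\beta_0$ with the following property. If $\beta\ge\beta_0$ and $d\ge C\beta$, then some $f$ has $\mathcal H_\kappa^\infty(f)\le\Lambda+\varepsilon$, while every classifier $\arg\max_c\,(w_c^\top f(x)+b_c)$ has accuracy at most $1/n+\varepsilon$. Ties are broken in a fixed order.*

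*Proof.* See Appendix A.5.

**Interpretation:** For the true prior $\kappa=1/n$, the temperature condition is $s>\log(n-1)$. Since $\Lambda<\log(1+Q)$, every embedding that collapses each class to a point is suboptimal by a constant in this regime. Meanwhile, arbitrarily small excess loss is compatible with chance accuracy for all linear classifiers, including nearest-prototype rules. Neither the invariance claim of their Theorem 4 nor an error bound like their Theorem 5 can hold for objective (4) uniformly in $\beta$ and $d$.

## 6 Conclusion

Hardness weights amplify false negatives, and a correction with a constant prior does not cancel this effect. For balanced classes and large batches, the maximum-margin geometry survives only up to a limited hardness, which Theorem 2 gives exactly in the absence of debiasing.

Our results concern global minima over unrestricted embeddings. They do not describe training dynamics or variants that stop gradients through the weights. We leave open the exact minimizers when $d<n$, when the batch is finite, and when $\kappa>0$ but (3) fails.

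## A Proofs

Write $U^\pm=S(x,x^\pm)-\log m(x)$ and $W^\pm=U^\pm+a$. By Lemma 1,

$$\pi\,\mathbb E\psi(W^+)+(1-\pi)\,\mathbb E\psi(W^-)=1,\tag{4}$$

both conditionally on $x$ and unconditionally. Put

$$g_\kappa(u)=\log\Big(1+Q\,\frac{(e^{-u}-\kappa)_+}{1-\kappa}\Big),\qquad u_0=\Delta-a.$$

Then $\mathcal H_\kappa(f)\ge\mathbb Eg_\kappa(U^+)$, with equality when $\kappa=0$. The function $g_0$ is convex, strictly decreasing and 1-Lipschitz.

### A.1 Properties of the Budget Function

**Lemma 7.**

1. *For $w_0\ge0$ and all real $w$, we have $\psi(w)\ge\psi(w_0)+\psi'(w_0)(w-w_0)$, with equality only at $w=w_0$. Hence $\mathbb E\psi(W)\le y$ implies $\mathbb EW\le\chi(y)$.*
2. *The function $\chi$ is concave and $\chi(1)=a\le1/\beta$. For $y\ge1$,*
$$\frac1{e(\beta+1)}\le y\chi'(y)\le\frac1{\beta+1}.$$
3. *If $w\le-1/\beta$, then $\psi(w)>1/4$.*

*Proof.* The function $\psi$ is strictly convex on $[0,\infty)$, so $\chi$ is concave and the tangent inequality holds for $w\ge0$. For $w<0$, the tangent is at most $\psi(0)=0<\psi(w)$. For the consequence in part 1, use the tangent at $\mathbb EW$ if $\mathbb EW\ge0$; the other case is trivial.

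Direct substitution gives $\psi(a)=1$. From $e^w-1\ge w$ we get

$$\psi(w)\ge1+e^{\beta w}(\beta w-1).$$

Thus $\psi(-1/\beta)\ge1-2/e>1/4$, and part 3 follows by monotonicity. Since $e^z(z-2)\ge-e$ for all $z$, the same bound gives $e^{\beta w}\le\psi(w)+e-1$.

Finally, $\psi'=(\beta+1)(\psi-1+e^{\beta w})$. When $w\ge a$ we have $\psi\ge1$, so

$$(\beta+1)\psi\le\psi'\le(\beta+1)(2\psi+e-2)\le e(\beta+1)\psi.$$

This proves part 2. ∎

Integrating the bounds in part 2 gives (2), and also $\chi(N)\le(1+\log N)/\beta$.

### A.2 Optimal Embeddings without Debiasing

*Proof of Theorem 2.* Let $\delta=\min\{\Delta,D\}$. At the $\delta$-simplex, $W^+$ and $W^-$ are constants $w_+$ and $w_-=w_+-\delta$. By (4), $w_-$ is a zero of

$$c\mapsto\pi\psi(c+\delta)+(1-\pi)\psi(c)-1.$$

This function has the form $e^{\beta c}(c_1e^c-c_2)$ with $c_1,c_2>0$. It therefore changes sign once, from negative to positive. Its value at $0$ is $\pi\psi(\delta)-1\le0$. Hence $w_-\ge0$, and $w_-=0$ when $\delta=\Delta$.

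Now take any $f$. Insert the tangents at $w_+$ and $w_-$ into (4) to obtain

$$0\ge\pi\psi'(w_+)(\mathbb EW^+-w_+)+(1-\pi)\psi'(w_-)(\mathbb EW^--w_-).\tag{5}$$

If $\delta=\Delta$, the second term vanishes. Otherwise $\delta=D$, and $\mathbb EW^+-\mathbb EW^-=\Gamma(f)\le D$ gives

$$\mathbb EW^--w_-\ge\mathbb EW^+-w_+.$$

In both cases, the right side of (5) is at least a positive multiple of $\mathbb EW^+-w_+$. So $\mathbb EW^+\le w_+$, and Jensen's inequality gives

$$\mathcal H_0(f)\ge g_0(\mathbb EW^+-a)\ge g_0(w_+-a).$$

The last expression is the loss of the $\delta$-simplex.

Equality forces $\mathbb EW^+=w_+$, and hence equality in (5). By Lemma 7(1), $W^\pm=w_\pm$ almost surely. For almost every $x$, the function $z\mapsto f(x)^\top z$ is then constant on the support of the law of $f(x^+)$. That support contains $f(x)$ for almost every $x$, so the constant is $s$. Therefore $f(x^+)=f(x)$ and $S(x,x^-)=s-\delta$ almost surely. That is, $f$ is a $\delta$-simplex.

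Finally, $\Delta\ge D$ is equivalent to $\psi(D)\le1/\pi$. The quantity $\psi(D)-1=e^{\beta D}(\beta(e^D-1)-1)$ is nonpositive for $\beta\le1/(e^D-1)$, and then increases strictly to infinity. This gives the threshold $\beta_c$ and Corollary 4. ∎

### A.3 Debiasing with One Positive

*Proof of Theorem 3.* Let $\varphi(u)=e^{\beta u}(e^u-1)$, so that $\psi(u+a)=1+(\beta+1)e^{\beta a}\varphi(u)$. Since $\pi\psi(\Delta)=1$, equation (4) gives

$$\mathbb E\varphi(U^+)\le\varphi(u_0),\tag{6}$$

with equality only if $W^-=0$ almost surely.

The second condition in (3) gives $\kappa v\le\beta/(\beta+1)$, so $0<u_0<\log(1/\kappa)$. Put $\kappa'=\kappa-(1-\kappa)/Q$. For $-a<u<\log(1/\kappa)$, define

$$G(u)=-\frac{\varphi'(u)}{g_\kappa'(u)}=z^\beta\big((\beta+1)z-\beta\big)(1-\kappa'z)>0,\qquad z=e^u.$$

We claim that $F=G(u_0)\,g_\kappa+\varphi$ has its unique global minimum at $u_0$.

On $(-\infty,-a]$, both terms of $F$ decrease. On $[\log(1/\kappa),\infty)$, we have $F=\varphi$, which increases. In between, $F'$ has the sign of $G-G(u_0)$. If $\kappa'\le0$, then $G$ is strictly increasing and the claim follows.

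Suppose $\kappa'>0$. As a function of $z$, $G$ is strictly log-concave. Its logarithmic derivative at $z=v$ exceeds

$$\frac\beta v-\frac{\kappa}{1-\kappa v}\ge0.$$

So $F$ decreases strictly up to $u_0$. On $[u_0,\log(1/\kappa)]$ it first rises and then possibly falls. It remains to compare the two endpoints. Using $g_\kappa(u_0)\le\log(1+Q)$, $(\beta+1)v-\beta=\beta(e^\Delta-1)$ and $v\le e^\Delta$, we get

$$F(u_0)\le v^\beta(e^\Delta-1)\big(\beta\log(1+Q)+1\big)<\kappa^{-\beta}(1/\kappa-1)=F(\log(1/\kappa)).$$

The strict inequality is the third condition in (3). This proves the claim.

The claim and (6) give

$$\mathcal H_\kappa(f)\ge\mathbb Eg_\kappa(U^+)\ge g_\kappa(u_0)+\frac{\varphi(u_0)-\mathbb E\varphi(U^+)}{G(u_0)}\ge g_\kappa(u_0).$$

The $\Delta$-simplex exists by the first condition in (3). The floor is inactive there by the second condition, so its loss is $g_\kappa(u_0)$. Conversely, equality forces $W^+=\Delta$ and $W^-=0$ almost surely. The support argument of A.2 then shows that $f$ is a $\Delta$-simplex.

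As $\beta\to\infty$, (2) shows that $\Delta\to0$, $v\to1$ and $\beta\Delta$ stays bounded. The first two conditions in (3) eventually hold. In the third, the left side grows exponentially and the right side stays bounded. ∎

### A.4 Finite Batches

*Proof of Theorem 5.* In this proof, define $U^+$ and $W^+$ with $\hat m$ in place of $m$, and put $W_i=S(x,y_i)-\log\hat m+a$. Let $J\sim\mathrm{Bin}(N,1/n)$ be the number of false negatives. It is independent of $x$.

Let $\overline W_+$ and $\overline W_-$ be the averages of $W_i$ over the false and the true negatives. By linearity of expectation,

$$\mathbb E[W^+\mid J]=\mathbb E[\overline W_+\mid J]\quad(J\ge1),\qquad \mathbb E[\overline W_+-\overline W_-\mid J]=\Gamma(f)\quad(1\le J<N).$$

Let $T$ be the sum of $\psi(W_i)$ over the true negatives. Lemma 1, applied to the empirical distribution, gives $\sum_i\psi(W_i)=N$. For $J\ge1$, Lemma 7 then yields

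$$\overline W_+\le\chi\Big(\frac{N-T}{J}\Big)\le\chi\Big(\frac NJ\Big)-\frac{T}{e(\beta+1)N}.\tag{7}$$

We also use that $-g_0'(u)\ge1/\lambda$ for $u\le D$.

**(a)** If $\Delta>D$, the bound is trivial. So assume $a\le\Delta\le D\le2s$.

At the $\Delta$-simplex,

$$e^{-s}\hat m=e^{-\Delta}+(1-e^{-\Delta})\frac{J}{J+(N-J)e^{-\beta\Delta}}.$$

This is concave in $J$ and equals $e^{-u_0}$ at $J=N/n$. Jensen's inequality gives $\inf\widehat{\mathcal H}\le g_0(u_0)$. The tangent to $g_0$ at $u_0$ now gives

$$\mathbb EW^+\ge\Delta-\lambda\varepsilon.\tag{8}$$

Next we bound $\mathbb EW^+$ from above. For $J\ge1$,

$$\frac1J\le\frac1{J+1}+\frac3{(J+1)(J+2)}.$$

The standard binomial bounds $\mathbb E\frac1{J+1}\le n/N$ and $\mathbb E\frac1{(J+1)(J+2)}\le n^2/N^2$, together with $p_0\le n/N$, give

$$\mathbb E\Big[\frac N{nJ}-1;\ J\ge1\Big]\le\frac{4n}N.$$

By concavity, $\chi(N/J)\le\Delta+n\chi'(n)\big(\frac N{nJ}-1\big)$, where $n\chi'(n)\le1/(\beta+1)$. On the event $J=0$ we use $W^+\le2s+a\le4s$. Hence (7) gives

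$$\mathbb EW^+\le\Delta+4sp_0+\frac{4n}{N(\beta+1)}-\frac{\mathbb E[T/N;\ J\ge1]}{e(\beta+1)}.$$

Combining this with (8),

$$\mathbb E[T/N;\ J\ge1]\le\eta:=e\Big(\frac{4n}N+(\beta+1)(4sp_0+\lambda\varepsilon)\Big).$$

Since $N\ge8n$, Chebyshev's inequality places $J$ in $[N/2n,\,3N/2n]$ with probability at least $1/2$. So some $j$ in this interval has $\mathbb E[T/N\mid J=j]\le2\eta$. Condition on $J=j$, and note that $N-j\ge N/4$.

By (7) and Lemma 7(2), $\overline W_+\le\chi(2n)\le\Delta+1/\beta$. Since $W_i\ge-2s$, Lemma 7(3) gives $-W_i\le1/\beta+8s\,\psi(W_i)$. Therefore $-\overline W_-\le1/\beta+32sT/N$. Taking conditional expectations,

$$\Gamma(f)\le\Delta+2/\beta+64s\eta.$$

This proves (a), because $256e<700$.

**(b)** At the $D$-simplex, $U^+=D$ if $J=0$, and $U^+\ge0$ always. Hence

$$\inf\widehat{\mathcal H}\le p_0g_0(D)+(1-p_0)g_0(0).$$

For any $f$, the weights in $\hat m$ increase with the scores, so $\log\hat m$ is at least the average score. Thus $\mathbb E[U^+\mid J=0]\le\Gamma(f)$. For $J\ge1$, (7) gives $\mathbb E[U^+\mid J]\le\chi(N)$. Conditional Jensen and the Lipschitz bound yield

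$$\widehat{\mathcal H}(f)\ge p_0\,g_0(\Gamma(f))+(1-p_0)g_0(0)-\chi(N).$$

It follows that

$$\frac{p_0}{\lambda}\big(D-\Gamma(f)\big)\le p_0\big(g_0(\Gamma(f))-g_0(D)\big)\le\chi(N)+\varepsilon.$$

Since $\chi(N)\le(1+\log N)/\beta$, this proves (b). ∎

### A.5 Near-Optimal Embeddings at Chance Accuracy

*Proof of Theorem 6.* **(a)** By (4) and Lemma 7(1), $\mathbb E[U^+\mid x]\le u_0\le\Delta$. Since $m^+\le e^s$, the maximum in (1) is at least

$$m\cdot\max\Big\{\frac{1-\kappa e^s/m}{1-\kappa},\ \frac{e^{-s}}m\Big\}.$$

The first entry increases with $m$ and the second decreases. They agree at $m_*=\kappa e^s+(1-\kappa)e^{-s}$, where both equal $\theta=1/(1-\kappa+\kappa e^{2s})$. By Jensen's inequality,

$$\mathcal H_\kappa^\infty(f)\ge\mathbb E\log(1+Q\theta e^{-U^+})\ge\log(1+Q\theta e^{-\Delta})\ge\Lambda-\Delta.$$

If $f$ is constant on each class, then $m^+=e^s=e^{S(x,x^+)}$ and $U^+\le\Delta$ almost surely. Its loss is at least $g_\kappa(\Delta)$, which tends to $\log(1+Q)$.

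**(b) Construction.** The temperature condition gives $b:=\log m_*\in(0,s)$. Fix $0<\eta<(s-b)/4$, to be chosen below. Choose a multiple $R\ge8$ of $n$ with $n^2/R\le\varepsilon/2$. Put

$$B=b+2\eta,\qquad\zeta=\eta\big(1-\cos(2\pi/R)\big)\le\eta/3,\qquad K=\big\lceil e^{\beta(s-B+\zeta)}\big\rceil.$$

Let $e_r=(\cos\frac{2\pi r}R,\sin\frac{2\pi r}R)$ for $r\in\mathbb Z_R$. Choose unit vectors $\omega_1,\dots,\omega_K$ whose pairwise inner products are at most $\eta/(3s)$ in absolute value. By Hoeffding's inequality and a union bound, normalized random sign vectors achieve this in dimension $O(s^2\eta^{-2}\log K)=O(\beta)$.

Define *ordinary points* and *hubs*, all of squared norm $s$:

$$z_{r,j}=\big(\sqrt b,\ \sqrt\eta\,e_r,\ \sqrt{s-b-\eta}\,\omega_j,\ 0\big),\qquad y_r=\big(\sqrt b,\ 2\sqrt\eta\,e_r,\ 0,\ \sqrt{s-b-4\eta}\big).$$

Give $z_{r,j}$ class $r\bmod n$ and mass $(1-1/\beta)/(RK)$. Give $y_r$ class $r+1\bmod n$ and mass $1/(\beta R)$. Each class has total mass $1/n$. Since the class distributions are atomless, some measurable $f$ realizes this distribution.

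**Loss.** For the anchor $z_{r,j}$, the contributions to $\mathbb E_p\,e^{\beta S}$ are as follows.

| Candidates | Score | Total contribution |
|---|---|---|
| The hub $y_r$ | $B$ | $e^{\beta B}/(\beta R)$ |
| The point $z_{r,j}$ itself | $s$ | $(1+o(1))\,e^{\beta(B-\zeta)}/R$ |
| $z_{r',j}$ with $r'\ne r$ | at most $s-\zeta$ | at most $e^{\beta(B-2\zeta)}$ |
| All others | at most $B-2\zeta$ | at most $e^{\beta(B-2\zeta)}$ |

The third row uses that these points have total mass at most $1/K$. In the last row, the other hubs score at most $b+2\eta\cos(2\pi/R)=B-2\zeta$. Ordinary points with a different index $j$ score at most $b+4\eta/3\le B-2\zeta$.

As $\beta\to\infty$, the distribution $q_\beta$ concentrates on $y_r$, so $m\to e^B$. This hub belongs to another class, so $q_\beta^+$ concentrates on $z_{r,j}$ and $m^+\to e^s$. Both limits are uniform over ordinary anchors.

With probability at least $1-2/\beta$, both $x$ and $x^+$ map to ordinary points, and then $S(x,x^+)\ge b-2\eta$. The integrand in (1) is bounded independently of $\beta$. Therefore

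$$\limsup_{\beta\to\infty}\mathcal H_\kappa^\infty(f)\le\log\Big(1+Qe^{2\eta-b}\max\Big\{\frac{e^{b+2\eta}-\kappa e^s}{1-\kappa},\ e^{-s}\Big\}\Big).$$

The right side tends to $\Lambda$ as $\eta\to0$. Choose $\eta$ so that it is below $\Lambda+\varepsilon$.

**Accuracy.** Fix a classifier and an index $j$. On the points $z_{r,j}$, each class score is an affine function of $e_r$. The outcome of each pairwise comparison therefore changes at most twice around the circle. Hence $\mathbb Z_R$ splits into at most $n^2$ cyclic intervals on which the prediction is constant.

The labels cycle modulo $n$, so an interval of $\ell$ points contains at most $\ell/n+1$ correct predictions. Averaging over $j$ and adding the mass of the hubs, the accuracy is at most

$$\frac1n+\frac{n^2}R+\frac1\beta.$$

This is at most $1/n+\varepsilon$ once $\beta\ge2/\varepsilon$. ∎
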